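\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\allowdisplaybreaks

\let\pa\partial
\let\na\nabla
\let\eps\varepsilon
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\kn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Renormalized point sources for chemotactic walkers]{Renormalized point sources for self-repelling \\ chemotactic walkers in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A random walker in the plane is repelled by a diffusing and decaying chemical, which it emits at a constant rate from a radial source of width $\sqrt\eps$. The concentration is initially in its steady state. It is proved that the walker has a nontrivial limit as $\eps\to0$, on every finite time interval and for every noise strength, if its friction coefficient equals $\log(1/\eps)$ plus a constant. The shape of the source only shifts this constant. The limit solves a renormalized equation with a Dirac source, and it is the only solution in a class of centered processes defined by a bound on the Malliavin derivative. It is neither Gaussian nor a semimartingale. Finitely many interacting walkers are shown to converge up to their first contact.
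\end{abstract}

\maketitle


\section{Introduction}

Growing neurites are guided by chemical cues, some of which are released by their own tips. Segev and Ben-Jacob \cite{SeBe00} described the tips as random walkers carrying point sources. The concentration is then singular exactly where the walker measures its gradient \cite{FOY21}. Geltner and J\"ungel \cite{GeJu25} therefore replaced the Dirac source by a mollifier and proved that the resulting system is well posed. They also found that the motion stalls when the mollifier shrinks. This was observed numerically and, under assumptions on the long-time behavior, proved for a deterministic self-attracting walker. We ask whether the width of the source is really an indispensable parameter. Can the coefficients be tuned so that a walker with a true point source exists and still feels its own trail? We show that this is possible in the plane when the cue is repulsive.

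The positions $X_1,\ldots,X_m\in\R^2$ and the concentration $c$ solve
\begin{align}
  \zeta_\eps\,\dd X_j(t) &= \big(-\na c(X_j,t)+f_j(X_j,t)\big)\dd t
  +\sigma\,\dd W_j(t), \quad t>0,\ j=1,\ldots,m, \label{1.X} \\
  \pa_t c-\Delta c+\lambda c &= 8\pi\sum_{j=1}^m\eta_\eps(x-X_j(t))
  \quad\mbox{in }\R^2,\ t>0. \label{1.c}
\end{align}
Here $W_j$ are independent planar Brownian motions, $\eta_\eps(x)=\eps^{-1}\eta(x/\sqrt\eps)$ is the mollifier, $\zeta_\eps>0$ is the friction coefficient, and $f_j$ are given forces. The walkers have been at rest before they are released at time zero, which means that
\begin{align}\label{1.ic}
  X_j(0)=x_j, \quad c(0)=8\pi\sum_{j=1}^m(\lambda-\Delta)^{-1}\eta_\eps(\cdot-x_j).
\end{align}
For $f_j=0$, this is the model of \cite{GeJu25} with one cue, emission rate $8\pi$, weight $-1/\zeta_\eps$, and noise coefficient $\sigma/\zeta_\eps$.

If $\eps=0$, the force that a walker exerts on itself is formally
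\begin{align}\label{1.force}
  \int_0^\infty\frac{X(t)-X(t-r)}{r^2}
  \exp\bigg(-\frac{|X(t)-X(t-r)|^2}{4r}-\lambda r\bigg)\dd r.
\end{align}
Along a smooth path, a cutoff at $r=\eps$ produces the divergent term $\log(1/\eps)X'(t)$. This suggests the choice $\zeta_\eps=\log(1/\eps)+\mbox{const}$. However, the paths are not smooth. Moreover, for $\lambda=0$, the force \eqref{1.force} behaves like white noise under diffusive scaling. Thus, the equation is scaling critical, and the nonlinearity gains no power of the scale at short times.

Walkers that sense their own secretion have been studied extensively in physics. A transition to self-propulsion was found by a small-noise analysis in \cite{Gri05}, simulations are reported in \cite{STL09}, and the divergence caused by a planar Dirac source is noted in \cite[Appendix B]{DaNe22}. Two formal studies are closest to ours. Romano and Gambassi \cite{RoGa25} derived a friction that depends logarithmically on the time scale and observed that it passes through zero in the repulsive case. Our choice of $\zeta_\eps$ keeps this zero at times of order one. Peng and Schnitzer \cite{PeSc22} obtained, by matched asymptotics, a point-source equation with memory for a deterministic particle in three dimensions near the onset of motion. On the rigorous side, the Keller--Segel particle system of \cite{FoTo22} has unsmoothed kernels, but each particle senses only the other ones. The weakly self-repelling planar Brownian polymer, whose trail does not diffuse, converges to a Brownian motion \cite{CaGi24}. We are not aware of an earlier construction of a non-Gaussian point-source limit for \eqref{1.X}--\eqref{1.c}.

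The tuning of $\zeta_\eps$ is analogous to the critical window of the two-dimensional stochastic heat equation \cite{BeCa98,CSZ23}. The Volterra function, which governs our linearized problem, is known from that setting \cite{CSZ19}. Another critical equation with a logarithmically vanishing coupling, the dynamical $\Phi^4_4$ model with many components, was recently solved locally in time by a renormalization group method \cite{Fer26}. Our proof uses no expansion and is global in time. We borrow from \cite{LOTT24} the idea of estimating a singular random object through its better behaved Malliavin derivative, and we apply it to the solution itself.

Section \ref{sec.ex} contains the main result for a single walker: convergence as $\eps\to0$ and the characterization of the limit by a renormalized equation. In Section \ref{sec.prop}, we show that the limit is neither a semimartingale nor Gaussian. Several walkers, up to their first contact, are treated in Section \ref{sec.many}, and the choice of the friction is discussed in Section \ref{sec.disc}.


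\section{Existence and uniqueness of renormalized solutions}\label{sec.ex}

In this and the next section, $m=1$, $x_1=0$, $f_1=0$, and $X_\eps$ denotes the solution to \eqref{1.X}--\eqref{1.ic}. Paths are extended by zero to negative times, and
\[
  Y(t;r):=Y(t)-Y(t-r).
\]
We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm, $|\cdot|$ for the operator norm of a matrix, and $D$ for the Malliavin derivative with respect to $W$, with domain $\mathbb D^{1,2}$ \cite{Nua06}. Let $\Phi(x,r)=(4\pi r)^{-1}e^{-|x|^2/(4r)}$ and $\ell(r)=\log(e+1/r)$. The function $\ell$ is decreasing and satisfies
\begin{align}\label{2.slow}
  1\le\ell(r)\le\ell(s)\big(1+\log^+(s/r)\big), \quad r,s>0.
\end{align}

A continuous process $X$ with $X(0)=0$ is called a {\em renormalized solution} on $[0,T]$ if it has the following two properties.
\begin{itemize}
\item[(S1)] For all $t\le T$, it holds that $X(t)\in\mathbb D^{1,2}$, $\E X(t)=0$, and
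\[
  D_uX(t)=\sigma\one_{u<t}\int_u^tS(v,u)\dd v, \quad
  |S(v,u)|\le\frac{M}{(v-u)\ell(v-u)^2},
\]
for some measurable random matrix field $S$ and some constant $M$.
\item[(S2)] Let $c(x,t)=8\pi\int_0^\infty e^{-\lambda r}\Phi(x-X(t-r),r)\dd r$ be the concentration produced by the Dirac source $8\pi\delta_{X(t)}$. Then
\[
  \lim_{\eps\to0}\sup_{t\le T}\bigg\|\zeta_\eps X(t)
  +\int_0^t\na(\eta_\eps*c)(X(s),s)\dd s-\sigma W(t)\bigg\|_2=0.
\]
\end{itemize}

\begin{theorem}[Existence, uniqueness, and convergence]\label{thm.ex}
Suppose that:
\begin{itemize}
\item[\rm (A1)] The numbers $\lambda$, $\mu$, $\sigma$, $T$ are positive.
\item[\rm (A2)] The mollifier $\eta$ is a real radial Schwartz function with integral one. We write $\int_{\R^2}\eta(x)e^{-{\rm i}\xi\cdot x}\dd x=\varphi(|\xi|^2)$.
\item[\rm (A3)] The friction coefficient is
\[
  \zeta_\eps=\log\frac{1}{\mu\eps}+\int_0^\infty\frac{\varphi(y)-\one_{y<1}}{y}\dd y.
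\]
\end{itemize}
Then there is exactly one renormalized solution $X$ on $[0,T]$. It is adapted to $W$ and does not depend on $\eta$. For $\alpha\in(0,1/2)$, $q\in[2,\infty)$, and sufficiently small $\eps>0$,
\begin{align}\label{2.rate}
  \big(\E\|X_\eps-X\|_{C^\alpha([0,T])}^q\big)^{1/q}\le C|\log\eps|^{-1/2},
\end{align}
where $C$ is independent of $\eps$.
\end{theorem}

For the Gaussian mollifier of \cite{GeJu25}, we have $\varphi(y)=e^{-y}$, and the integral in (A3) is minus Euler's constant.

The proof rests on two observations. First, the Hessian of the heat kernel is largest at the origin. Hence, the response of the walker to a change of the noise is dominated, along {\em every} path, by that of a linear equation. For $\zeta_\eps$ as in (A3), this gives increments of size $\sqrt r/\ell(r)$. Second, the force is odd, so the walker is centered and can be recovered from its response by the Clark--Ocone formula. In the equation for the response, the nonlinearity at scale $r$ has the relative size $\ell(r)^{-2}$, which is integrable with respect to $\dd r/r$. We can therefore compare two regularizations at the level of their responses, without ever estimating \eqref{1.force}.

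We now turn to the details. The constants $C$ may depend on the data in (A1)--(A2), on $q$, and on $M$, but not on the parameters $\eps$, $\eps'$, $p$, $\rho$ used below. For $\eps\in[0,1]$ and $r>0$, let $\Theta_\eps(\xi,r)=(2/\pi)\varphi(\eps|\xi|^2)e^{-r|\xi|^2}$ and, with $\eta_0=\delta_0$,
\begin{align*}
  K_\eps(x,r)&=-8\pi e^{-\lambda r}\na(\eta_\eps*\Phi(\cdot,r))(x)
  =e^{-\lambda r}\int_{\R^2}\xi\sin(\xi\cdot x)\Theta_\eps(\xi,r)\dd\xi, \\
  \kappa_\eps(r)&=\int_0^\infty y\varphi(\eps y)e^{-ry}\dd y, \quad
  k_\eps(t)=\int_t^\infty\kappa_\eps(r)\dd r, \quad
  \psi_\eps(x,r)=\kappa_\eps(r)x-K_\eps(x,r).
\end{align*}
The functions $\kappa_\eps^+$ and $k_\eps^+$ are defined in the same way with $|\varphi|$ instead of $\varphi$. By Duhamel's formula, $X_\eps$ solves
\begin{align}\label{2.Y}
  \zeta_\eps Y(t)=\int_0^t\int_0^\infty K_\eps(Y(s;r),r)\dd r\dd s+w(t)
\end{align}
with $w=\sigma W$. Separating the linear part, we can write \eqref{2.Y} as
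\begin{align}\label{2.Psi}
  \zeta_\eps Y-k_\eps*Y+\Psi_\eps[Y]=w, \quad
  \Psi_\eps[Y](t):=\int_0^t\int_0^\infty\psi_\eps(Y(s;r),r)\dd r\dd s,
\end{align}
where $*$ now denotes the convolution in time.

\begin{lemma}\label{lem.K}
For $\eps\in[0,1]$, $r>0$, and $x\in\R^2$,
\begin{align}
  |\na K_\eps(x,r)| &\le \kappa_\eps^+(r)\le C(r+\eps)^{-2}, \label{2.K1} \\
  |\na\psi_\eps(x,r)| &\le C(r+\eps)^{-2}\big(\min\{1,r\}+|x|^2/r\big), \label{2.K2} \\
  |\na^2\psi_\eps(x,r)| &\le Cr^{-3}\min\{\sqrt r,|x|\}, \qquad
  |\na\psi_\eps(x,r)-\na\psi_0(x,r)|\le C\eps r^{-3}. \label{2.K3}
\end{align}
\end{lemma}

\begin{proof}
Radial symmetry gives $\int\xi\otimes\xi\,\Theta_\eps\dd\xi=\kappa_\eps\Id$ and $\int\xi\otimes\xi\,|\Theta_\eps|\dd\xi=\kappa_\eps^+\Id$. The matrix $\na K_\eps$ is symmetric, and $|n\cdot\na K_\eps n|\le\int(\xi\cdot n)^2|\Theta_\eps|\dd\xi=\kappa_\eps^+$ for unit vectors $n$. This is the first inequality. The others follow from
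\begin{align}\label{2.Dpsi}
  \na\psi_\eps(x,r)=\int_{\R^2}\xi\otimes\xi\,
  \big(1-e^{-\lambda r}\cos(\xi\cdot x)\big)\Theta_\eps(\xi,r)\dd\xi,
\end{align}
the bounds $\int|\xi|^k|\Theta_\eps|\dd\xi\le C_k(r+\eps)^{-1-k/2}$, and $|\varphi(y)-1|\le Cy$.
\end{proof}

For small $\eps>0$, the inverse of the linear part of \eqref{2.Psi} and its majorant are the measures
\[
  G_\eps=\sum_{n=0}^\infty\zeta_\eps^{-n-1}k_\eps^{*n}, \quad
  G_\eps^+=\sum_{n=0}^\infty\zeta_\eps^{-n-1}(k_\eps^+)^{*n}
\]
on $[0,\infty)$, where the term $n=0$ is $\zeta_\eps^{-1}\delta_0$. We identify densities with measures and introduce the Volterra function
\[
  G_0(t)=\int_0^\infty\frac{\mu^st^{s-1}}{\Gamma(s)}\dd s, \quad
  H(t):=G_0([0,t])=\int_0^\infty\frac{(\mu t)^s}{\Gamma(1+s)}\dd s.
\]
Its Laplace transform is $1/\log(z/\mu)$. The substitution $s=s'/|\log(\mu t)|$ shows that
\begin{align}\label{2.G0}
  G_0(t)\sim t^{-1}\ell(t)^{-2}, \quad H(t)\sim\ell(t)^{-1}\quad\mbox{as }t\to0.
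\end{align}
Define $\mu_+\ge\mu$ by $\log(\mu_+/\mu)=\int_0^\infty(|\varphi|-\varphi)\dd y/y$, so that (A3) also holds with $(\mu_+,|\varphi|)$ instead of $(\mu,\varphi)$. Let $G_0^+$ be the Volterra function with parameter $\mu_+$. Then $|G_\eps|\le G_\eps^+$ for $\eps\ge0$. By \eqref{2.G0}, both $G_0$ and $G_0^+$ are comparable to $t^{-1}\ell(t)^{-2}$ on $(0,T]$.

\begin{lemma}\label{lem.G}
There exists $\eps_0\in(0,1/e)$ such that for $0\le\eps'\le\eps\le\eps_0$, $0<t\le T$, $r>0$, and $p\ge1$,
\begin{align}
  G_\eps^+([0,t]) &\le C\ell(t+\eps)^{-1}, \label{2.G1} \\
  \|G_\eps^+*\one_{[0,r]}\|_{L^2(0,T)} &\le C\sqrt r\,\ell(r+\eps)^{-1}, \label{2.G2} \\
  \|(e^{-p\,\cdot}G_\eps^+)*G_{\eps'}^+*\one_{[0,r]}\|_{L^2(0,T)}
  &\le C\sqrt r\,\ell(r+\eps)^{-3/2}\ell(\eps+1/p)^{-1/2}, \label{2.G3} \\
  \big(|G_\eps-G_0|+|G_\eps^+-G_0^+|\big)([0,T]) &\le C\ell(\eps)^{-1}
  \quad(\eps>0). \label{2.G4}
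\end{align}
\end{lemma}

\begin{proof}
The Laplace transform of $k_\eps$ is $\int_0^\infty\varphi(y)(y+\eps z)^{-1}\dd y$. By (A3), the transform of $\zeta_\eps\delta_0-k_\eps$ is
\[
  P_\eps(z)=\log\frac z\mu+\vartheta(\eps z), \quad
  \vartheta(z):=-\log(1+z)+\int_0^\infty\frac{\varphi(y)-\one_{y<1}}{y}\,\frac{z}{y+z}\dd y.
\]
We set $P_0(z)=\log(z/\mu)$ and define $P_\eps^+$ likewise with $(\mu_+,|\varphi|)$. All bounds below hold for $P_\eps^+$ too. The first factor in the integral is bounded and integrable. For $\re z>0$, we have $|y+z|\ge\max\{y,|z|\}$. Hence, the integral is bounded, and
\begin{align}\label{2.theta}
  |\vartheta(z)|+|z\vartheta'(z)|\le C|z|^{1/4}.
\end{align}
Since $\log z-\log(1+\eps z)=-\log(\eps+1/z)$, it follows that $|P_\eps(z)-\ell(\eps+1/|z|)|\le C$ for $\re z\ge1$. We can thus fix $p_0>\max\{1,\mu_+\}$ and $\eps_0$ such that
\begin{align}\label{2.P}
  \tfrac12\ell(\eps+1/|z|)\le\re P_\eps(z)\le|P_\eps(z)|\le2\ell(\eps+1/|z|)
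  \quad\mbox{for }\re z\ge p_0,\ 0\le\eps\le\eps_0.
\end{align}
In particular, $P_\eps^+(p_0)>0$. So the series for $G_\eps^+$ and $G_\eps$ converge in total variation with the weight $e^{-p_0t}$, and their transforms are $1/P_\eps^+$ and $1/P_\eps$. Estimate \eqref{2.G1} follows from $G_\eps^+([0,t])\le e^{1+p_0T}/P_\eps^+(p_0+1/t)$.

Next, let $\nu$ be a measure whose Laplace transform $\widetilde\nu$ converges absolutely for $\re z=p_0$. The transform of $\one_{[0,r]}$ is bounded by $\min\{r,2/|z|\}$. Plancherel's theorem gives
\begin{align}\label{2.Pl}
  \|\nu*\one_{[0,r]}\|_{L^2(0,T)}^2
  \le Cr\int_\R|\widetilde\nu(p_0+{\rm i}s/r)|^2\frac{\dd s}{1+s^2}.
\end{align}
For $z=p_0+{\rm i}s/r$, we deduce from \eqref{2.slow} that
\begin{align}\label{2.Pl2}
  \ell(\eps+1/|z|)^{-1}\le\ell(r+\eps)^{-1}\big(1+\log^+(1/|s|)\big).
\end{align}
Together with \eqref{2.P}, this proves \eqref{2.G2}. It also proves \eqref{2.G3}, because $|z+p|\ge\max\{|z|,p\}$ implies that
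\[
  4|P_\eps^+(z+p)P_{\eps'}^+(z)|\ge\ell(\eps+1/|z|)^{3/2}\ell(\eps+1/p)^{1/2}.
\]

Finally, \eqref{2.theta} and \eqref{2.P} yield $|(1/P_\eps-1/P_0)'(z)|\le C\eps^{1/4}|z|^{-3/4}$. By Plancherel's theorem on the line $\re z=2p_0$, we obtain $\|t(G_\eps-G_0)\|_{L^2(0,T)}\le C\eps^{1/4}$. The Cauchy--Schwarz inequality bounds the mass of $|G_\eps-G_0|$ on $(\eps^{1/4},T]$ by $C\eps^{1/8}$. Its mass on $[0,\eps^{1/4}]$ is at most $C/\ell(\eps)$ by \eqref{2.G1}. The same argument applies to $G_\eps^+-G_0^+$.
\end{proof}

We need some notation for random Volterra operators. A {\em kernel} has the form
\[
  S(\dd t,u)=s_0\Id\,\delta_u(\dd t)+S(t,u)\dd t, \quad 0\le u\le t\le T,
\]
where $s_0\in\R$ is deterministic and $S(t,u)$ is a jointly measurable random $2\times2$ matrix. Kernels are multiplied according to $(SS')(\dd t,u)=\int S(\dd t,v)S'(\dd v,u)$, and the unit is denoted by $I$. A measure $\nu=\nu_0\delta_0+\nu(t)\dd t$ is identified with the kernel with atom $\nu_0$ and density $\nu(t-u)\Id$. We write
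\[
  S\prec_q\nu \quad\mbox{if}\quad |s_0|\le\nu_0\ \mbox{ and }\
  \|S(t,u)\|_q\le\nu(t-u)\ \mbox{ for a.e. }u<t.
\]
The infimum of $\nu([0,T])$ over all such $\nu$ is a complete norm $\kn{S}_q$. The inequalities of H\"older and Minkowski show that
\begin{align}\label{2.prod}
  S\prec_{q_1}\nu,\ \ S'\prec_{q_2}\nu' \quad\Longrightarrow\quad
  SS'\prec_q\nu*\nu', \qquad \frac1q=\frac1{q_1}+\frac1{q_2}\le1.
\end{align}

We say that a continuous process $Y$, bounded in $L^2(\Omega)$, has the {\em response} $S$ if $\kn{S}_2<\infty$, $Y(t)\in\mathbb D^{1,2}$, and $D_uY(t)=\sigma\one_{u\le t}S([u,t],u)$ for all $t\le T$. For instance, $\sigma W$ has the response $I$. If $Y$ has the response $S$, then $\nu*Y$ has the response $\nu S$. Moreover, for $\eps>0$, the process $\Psi_\eps[Y]$ has the response $E_\eps[Y]S$, where
\begin{align}\label{2.E}
  E_\eps[Y](t,u):=\int_{t-u}^\infty\na\psi_\eps(Y(t;r),r)\dd r
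\end{align}
is a kernel without atom. Indeed, $|\na\psi_\eps|\le2\kappa_\eps^+$ is integrable in $r$, so the chain rule applies. We then insert $D_uY(s;r)=\sigma S((s-r,s],u)$ and use Fubini's theorem. Observe that \eqref{2.E} also makes sense for $\eps=0$.

\begin{lemma}\label{lem.CO}
Let $Y$ be centered with response $S\prec_q\nu$, where $2\le q<\infty$. Then, for $t\le T$ and $r>0$,
\[
  \|Y(t;r)\|_q\le C\|\nu*\one_{[0,r]}\|_{L^2(0,t)}\le C\sqrt r\,\nu([0,t]),
\]
where $C$ depends only on $q$ and $\sigma$. The domination is needed only up to time $t$.
\end{lemma}

\begin{proof}
The Clark--Ocone formula \cite[Prop.~1.3.14]{Nua06} states that every centered $F\in\mathbb D^{1,2}$ equals $\int\E[D_uF|\mathcal F_u]\dd W(u)$, where $(\mathcal F_u)$ is the filtration of $W$. The inequalities of Burkholder, Minkowski, and Jensen give $\|F\|_q^2\le C\int\|D_uF\|_q^2\dd u$. For $F=Y(t;r)$, we have $\|D_uF\|_q\le\sigma(\nu*\one_{[0,r]})(t-u)$ for a.e.\ $u$. The second bound is Young's inequality.
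\end{proof}

In view of \eqref{2.G2}, a centered process with response $S\prec_\infty MG_\eps^+$ satisfies
\begin{align}\tag{M$_\eps$}
  \|Y(t;r)\|_q\le C\sqrt r\,\ell(r+\eps)^{-1}
  \quad\mbox{for all }t\le T,\ r>0,\ q<\infty.
\end{align}
The next lemma shows that this applies to $X_\eps$.

\begin{lemma}\label{lem.R}
Let $0<\eps\le\eps_0$. For continuous $w$ with $w(0)=0$, equation \eqref{2.Y} has a unique solution $\mathcal S_\eps(w)$, and the map $\mathcal S_\eps$ is odd and nonanticipating. For continuous $h$,
\begin{align}\label{2.Lip}
  \bigg|\frac{\dd}{\dd t}\bigg(\mathcal S_\eps\Big(w+\int_0^\cdot h\,\dd s\Big)
  -\mathcal S_\eps(w)\bigg)\bigg|\le G_\eps^+*|h|.
\end{align}
The process $X_\eps=\mathcal S_\eps(\sigma W)$ is centered and has a response $R_\eps\prec_\infty G_\eps^+$, which satisfies
\begin{align}\label{2.R}
  R_\eps=G_\eps\big(I-E_\eps[X_\eps]R_\eps\big)=\big(I-R_\eps E_\eps[X_\eps]\big)G_\eps.
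\end{align}
\end{lemma}

\begin{proof}
By \eqref{2.K1}, the drift in \eqref{2.Y} is a Lipschitz continuous functional of the past of $Y$, and it is odd. Picard iteration proves the first claim, and $\E X_\eps(t)=0$ follows by symmetry. The difference $y$ of the two solutions in \eqref{2.Lip} is continuously differentiable on $[0,T]$, and
\[
  \zeta_\eps|y'(t)|\le\int_0^\infty\kappa_\eps^+(r)\int_{(t-r)^+}^t|y'(s)|\dd s\dd r+|h(t)|
  =(k_\eps^+*|y'|)(t)+|h(t)|.
\]
Iterating this inequality gives \eqref{2.Lip}.

For fixed $\eps$, the Malliavin derivatives of the Picard iterates are uniformly bounded. Therefore, $X_\eps(t)\in\mathbb D^{1,2}$ \cite[Lemma 1.2.3]{Nua06}, and for $u\le t$,
\begin{align}\label{2.DX}
  \zeta_\eps D_uX_\eps(t)=\sigma\Id+\int_u^t\int_0^\infty
  \na K_\eps(X_\eps(s;r),r)D_uX_\eps(s;r)\dd r\dd s.
\end{align}
Let $B(t,u)=\int_{t-u}^\infty\na K_\eps(X_\eps(t;r),r)\dd r$. Then $B=k_\eps-E_\eps[X_\eps]$, and $B\prec_\infty k_\eps^+$ by \eqref{2.K1}. The series $R_\eps=\sum_{n\ge0}\zeta_\eps^{-n-1}B^n$ is thus dominated by $G_\eps^+$. It is the two-sided inverse of $\zeta_\eps I-B=(\zeta_\eps I-k_\eps)+E_\eps[X_\eps]$, which gives \eqref{2.R}. By Fubini's theorem, $\sigma R_\eps([u,t],u)$ solves \eqref{2.DX}, and the solution is unique by Gronwall's lemma.
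\end{proof}

We continue with the kernels \eqref{2.E}.

\begin{lemma}\label{lem.E}
Let $0\le\eps'\le\eps\le\eps_0$ and $2\le q<\infty$, and let $Y$, $Y'$ satisfy {\rm(M$_\eps$)}, {\rm(M$_{\eps'}$)}, respectively. Then $\kn{E_\eps[Y]}_q\le C$. For $p\ge0$ and positive $\rho\in[\eps,1]$, set
\[
  \omega(r)=\sup_{0\le t\le T}e^{-pt}\|(Y-Y')(t;r)\|_q, \quad
  N=\int_\rho^\infty\omega(r)r^{-3/2}\dd r.
\]
Then $N<\infty$, and there is a function $g\ge0$ such that
\begin{align}\label{2.g}
  \|(E_\eps[Y]-E_{\eps'}[Y'])(t,u)\|_q\le e^{pt}g(t-u), \quad
  \|g\|_{L^1(0,\infty)}\le C\Big(\frac1{\ell(\rho)}+\frac\eps\rho+N\Big).
\end{align}
\end{lemma}

\begin{proof}
We combine \eqref{2.K2}, property (M$_\eps$) with exponent $2q$, and $\min\{1,r\}\le C\ell(r+\eps)^{-2}$:
\begin{align}\label{2.b}
  \|\na\psi_\eps(Y(t;r),r)\|_q\le Cb_\eps(r), \quad
  b_\eps(r):=(r+\eps)^{-2}\ell(r+\eps)^{-2}.
\end{align}
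Hence, $\kn{E_\eps[Y]}_q\le C\int_0^\infty\min\{r,T\}b_\eps(r)\dd r\le C$. The function $\omega$ is bounded, since it is constant for $r\ge T$, and so $N<\infty$. We use \eqref{2.b} for $r<\rho$ and \eqref{2.K3} for $r\ge\rho$. This gives the first inequality in \eqref{2.g} with
\[
  g(s)=C\int_s^\infty\Big((b_\eps+b_{\eps'})(r)\one_{r<\rho}
  +\big(\eps r^{-3}+\omega(r)r^{-5/2}\big)\one_{r\ge\rho}\Big)\dd r.
\]
Integration over $s$ multiplies the integrand by $r$. It remains to note that
\[
  \int_0^\rho r(b_\eps+b_{\eps'})(r)\dd r
  \le2\int_0^{2\rho}\frac{\dd r}{r\ell(r)^2}\le\frac{C}{\ell(\rho)}. \qedhere
\]
\end{proof}

Suppose that $Y_\eps$ satisfies (M$_\eps$) uniformly in $\eps$ and that $Y$ satisfies (M$_0$). Taking $p=0$ and letting first $\eps\to0$ and then $\rho\to0$, we find that
\begin{align}\label{2.Econv}
  \sup_{t\le T}\|Y_\eps(t)-Y(t)\|_q\to0 \quad\Longrightarrow\quad
  \kn{E_\eps[Y_\eps]-E_0[Y]}_q\to0.
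\end{align}
The choice $Y_\eps=Y$ is allowed, as (M$_0$) implies (M$_\eps$). The following stability estimate is the key step.

\begin{lemma}\label{lem.stab}
Let $0\le\eps'\le\eps\le\eps_0$, $\eps>0$, and $2\le q<\infty$. Let $Y$ be centered with a response $S\prec_\infty MG_{\eps'}^+$ that satisfies $S=G_{\eps'}(I-E_{\eps'}[Y]S)$. Then
\[
  \kn{S-R_\eps}_q\le C|\log\eps|^{-1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{2.G1}, it is sufficient to consider small $\eps$. We abbreviate $R=R_\eps$, $E=E_\eps[X_\eps]$, and $E'=E_{\eps'}[Y]$. The relations $(I-RE)G_\eps=R$ and $G_{\eps'}(I-E'S)=S$ imply that
\begin{align*}
  & S-R=J_1+J_2, \quad\mbox{where} \\
  & J_1=(I-RE)(G_{\eps'}-G_\eps)(I-E'S), \quad J_2=R(E-E')S.
\end{align*}
The outer factors of $J_1$ are bounded in $\kn{\cdot}_{2q}$ by Lemma \ref{lem.E}. Thus, \eqref{2.G4} and \eqref{2.prod} give $\kn{J_1}_q\le C/\ell(\eps)$. For $J_2$, we apply Lemma \ref{lem.E} to the pair $(X_\eps,Y)$, with $p\ge1$ to be chosen and $\rho=\exp(-|\log\eps|^{1/2})\ge\eps$. Since the bounds for $R$ and $S$ are deterministic,
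\begin{align}\label{2.J2}
  \|J_2(t,u)\|_q\le Me^{pt}\big(g*(e^{-p\,\cdot}G_\eps^+)*G_{\eps'}^+\big)(t-u).
\end{align}
The process $Y-X_\eps$ is centered and has the response $J_1+J_2$. We use Lemma \ref{lem.CO} up to time $t$, followed by Young's inequality and \eqref{2.G3}:
\[
  \omega(r)\le C\sqrt r\bigg(\frac1{\ell(\eps)}
  +\frac{\|g\|_{L^1}}{\ell(r+\eps)^{3/2}\ell(\eps+1/p)^{1/2}}\bigg), \quad 0<r\le T.
\]
Recall that $\omega(r)=\omega(T)$ for $r\ge T$. We multiply by $r^{-3/2}$ and integrate over $(\rho,\infty)$. Since $\ell(r+\eps)\ge\ell(2r)$ on this interval and $\int_0^Tr^{-1}\ell(2r)^{-3/2}\dd r<\infty$, we arrive at
\[
  N\le C\frac{\ell(\rho)}{\ell(\eps)}+\frac{C\|g\|_{L^1}}{\ell(\eps+1/p)^{1/2}}.
\]
By the choice of $\rho$, the quantities $\ell(\rho)/\ell(\eps)$, $1/\ell(\rho)$, and $\eps/\rho$ are at most $C|\log\eps|^{-1/2}$. Hence, \eqref{2.g} becomes
\[
  \|g\|_{L^1}\le C|\log\eps|^{-1/2}+C\ell(\eps+1/p)^{-1/2}\|g\|_{L^1}.
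\]
The constant does not depend on $p$. We fix $p$ so large that the last term can be absorbed for all $\eps\le1/p$. Then $\|g\|_{L^1}\le C|\log\eps|^{-1/2}$, and \eqref{2.J2} shows that $\kn{J_2}_q\le Ce^{pT}|\log\eps|^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ex}]
{\em Step 1: convergence.} By Lemma \ref{lem.R}, we may take $Y=X_{\eps'}$ in Lemma \ref{lem.stab}. Hence, $R_\eps$ converges in every norm $\kn{\cdot}_q$, $q<\infty$, to a kernel $R$. Lemma \ref{lem.CO} gives
\[
  \|(X_\eps-X_{\eps'})(t;r)\|_q\le C\sqrt r\,|\log\eps|^{-1/2}, \quad 0<\eps'\le\eps,
\]
for all $q<\infty$. By Kolmogorov's continuity criterion, $X_\eps$ converges to a process $X$, and \eqref{2.rate} holds. The limit is adapted and odd in $W$. As $D$ is closed, $X$ has the response $R$. Along a subsequence, the densities of $R_\eps$ and, by \eqref{2.G4}, of $G_\eps^+$ converge almost everywhere. Moreover, the atoms $1/\zeta_\eps$ tend to zero. Therefore, $R\prec_\infty G_0^+$, which proves (S1) and (M$_0$). Using \eqref{2.G4}, \eqref{2.prod}, and \eqref{2.Econv}, we pass to the limit in \eqref{2.R}:
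\begin{align}\label{2.R0}
  R=G_0(I-E_0[X]R).
\end{align}

{\em Step 2: the renormalized equation.} The expression inside the norm in (S2) equals
\[
  U_\eps[X]:=\zeta_\eps X-k_\eps*X+\Psi_\eps[X]-\sigma W.
\]
It is odd in $W$ and hence centered. By \eqref{2.R0}, its response is
\[
  Q_\eps A+(E_\eps[X]-E_0[X])R, \quad\mbox{where }
  Q_\eps=(\zeta_\eps\delta_0-k_\eps)*G_0-\delta_0, \quad A=I-E_0[X]R.
\]
The second summand tends to zero in $\kn{\cdot}_2$ by \eqref{2.Econv}. For the first one, let $\bar Q_\eps(t)=Q_\eps([0,t])$, and let $\nu$ be a finite measure with $A\prec_2\nu$. Then
\[
  \|(Q_\eps A)([u,t],u)\|_2=\bigg\|\int_{[u,t]}\bar Q_\eps(t-v)A(\dd v,u)\bigg\|_2
  \le(|\bar Q_\eps|*\nu)(t-u).
\]
As in the proof of Lemma \ref{lem.CO}, we infer that $\sup_{t\le T}\|U_\eps[X](t)\|_2\le C\|\bar Q_\eps\|_{L^2(0,T)}+o(1)$. The Laplace transform of $\bar Q_\eps$ is $(P_\eps(z)/P_0(z)-1)/z$. On the line $\re z=p_0$, it is bounded by $5/|z|$ because of \eqref{2.P}, and it tends to zero pointwise because of \eqref{2.theta}. By Plancherel's theorem and dominated convergence, $\bar Q_\eps\to0$ in $L^2(0,T)$. This proves (S2).

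{\em Step 3: uniqueness.} Let $Y$ be a renormalized solution. By (S1), it is centered and has a response $S\prec_\infty MG_0^+$ for some $M$. By (S2) and \eqref{2.G1}, $(G_\eps*U_\eps[Y])(t)\to0$ in $L^2(\Omega)$ for every $t$. The response of this process is $S+G_\eps E_\eps[Y]S-G_\eps$. By \eqref{2.G4} and \eqref{2.Econv}, it converges in $\kn{\cdot}_2$ to
\[
  \Xi=S+G_0E_0[Y]S-G_0.
\]
Since $D$ is closed, $\int_u^t\Xi(v,u)\dd v=0$ almost surely, for all rational $t$ and a.e.\ $u<t$. Thus, $\Xi=0$. Lemma \ref{lem.stab} with $\eps'=0$ and Lemma \ref{lem.CO} now show that $X_\eps(t)\to Y(t)$, and so $Y=X$.

{\em Step 4: independence of the mollifier.} Neither (S1) nor \eqref{2.R0} involves $\eta$. Hence, the limit obtained from one mollifier satisfies the hypotheses of Lemma \ref{lem.stab}, with $\eps'=0$, for every other mollifier. The two limits therefore coincide.
\end{proof}


\section{Properties of the limit process}\label{sec.prop}

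The noise coefficient $\sigma/\zeta_\eps$ and the chemotactic weight $1/\zeta_\eps$ both vanish as $\eps\to0$. We show that the limit nevertheless retains both the noise and the nonlinearity. The first component of a vector $x$ is denoted by $x^{(1)}$.

\begin{theorem}[Roughness and non-Gaussianity]\label{thm.prop}
Let $X$ be the process from Theorem \ref{thm.ex}.
\begin{itemize}
\item[\rm (i)] As $n\to\infty$,
\[
  (\log n)^2\sum_{i=1}^n\big|X(iT/n)-X((i-1)T/n)\big|^2\to2\sigma^2T
  \quad\mbox{in }L^1(\Omega).
\]
Almost every path has infinite variation, and $X$ is not a semimartingale.
\item[\rm (ii)] As $t\to0$,
\[
  \E X^{(1)}(t)^2\sim\frac{\sigma^2t}{|\log t|^2}, \qquad
  \E X^{(1)}(t)^4-3\big(\E X^{(1)}(t)^2\big)^2\sim-\frac92\,\frac{\sigma^6t^2}{|\log t|^7}.
\]
In particular, $X(t)$ is not Gaussian for any sufficiently small $t>0$.
\end{itemize}
\end{theorem}

We compare $X$ with the Gaussian process $Z$ and its first correction $V_\eps$, given by
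\[
  Z(t)=\sigma(G_0*W)(t)=\sigma\int_0^tH(t-u)\dd W(u), \quad V_\eps=-G_0*\Psi_\eps[Z].
\]
Both processes are odd in $W$. The process $Z$ has the response $G_0$ and satisfies (M$_0$).

\begin{lemma}\label{lem.V}
Let $V=X-Z$. For $2\le q<\infty$, $0<t\le T$, and $r>0$,
\[
  \|V(t;r)\|_q\le C\sqrt r\,\ell(r)^{-3}, \quad
  \limsup_{\eps\to0}\|V(t)-V_\eps(t)\|_q\le C\sqrt t\,\ell(t)^{-5}.
\]
\end{lemma}

\begin{proof}
Let $g_\beta(t)=t^{-1}\ell(t)^{-1-\beta}$ for $\beta>0$. For $t\le T$, direct integration and \eqref{2.slow} give
\begin{align}\label{3.int}
  \int_0^tg_\beta(s)\dd s\le C\ell(t)^{-\beta}, \quad
  \int_t^\infty r^{-2}\ell(r)^{-\beta}\dd r\le Ct^{-1}\ell(t)^{-\beta}.
\end{align}
Splitting the convolution integral at $t/2$, we find that $g_\beta*g_{\beta'}\le Cg_{\beta+\beta'}$ on $(0,T]$. Furthermore, $(g_\beta*\one_{[0,r]})(t)$ is at most $C\ell(r)^{-\beta}$ for $t\le2r$ and at most $Crg_\beta(t)$ for $t>2r$. Therefore,
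\begin{align}\label{3.g}
  \|g_\beta*\one_{[0,r]}\|_{L^2(0,T)}\le C\sqrt r\,\ell(r)^{-\beta}.
\end{align}
By \eqref{2.G0}, \eqref{2.b}, and \eqref{3.int}, the kernels $G_0$, $R$, $E_0[X]$, and $E_0[Z]$ are dominated by $Cg_1$ for every finite exponent. According to \eqref{2.R0}, $V$ has the response
\[
  R-G_0=-G_0E_0[X]R\prec_qCg_3.
\]
The first claim follows from Lemma \ref{lem.CO} and \eqref{3.g}.

Next, \eqref{2.K3} shows that
\[
  \|\na\psi_0(X(t;r),r)-\na\psi_0(Z(t;r),r)\|_q
  \le\frac{C}{r^3}\big(\|X(t;r)\|_{2q}+\|Z(t;r)\|_{2q}\big)\|V(t;r)\|_{2q}
  \le\frac{C}{r^2\ell(r)^4},
\]
and so $E_0[X]-E_0[Z]\prec_qCg_3$. The centered process $V-V_\eps$ has the response
\[
  -G_0(E_0[X]-E_0[Z])R-G_0E_0[Z](R-G_0)+G_0(E_\eps[Z]-E_0[Z])G_0.
\]
The first two terms are dominated by $Cg_5$, and the third one tends to zero by \eqref{2.Econv}. We conclude with Lemma \ref{lem.CO} and \eqref{3.g} for $r=t$.
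\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.prop}]
(i) We apply the It\^o isometry and \eqref{2.Pl} with $\nu=\ell(r)G_0-\delta_0$:
\[
  \|\ell(r)Z(t;r)-\sigma W(t;r)\|_2^2\le Cr\int_\R
  \bigg|\frac{\ell(r)}{P_0(p_0+{\rm i}s/r)}-1\bigg|^2\frac{\dd s}{1+s^2}.
\]
The integral tends to zero as $r\to0$, by \eqref{2.P}, \eqref{2.Pl2}, and dominated convergence. With Lemma \ref{lem.V}, we obtain
\begin{align}\label{3.loc}
  \sup_{t\le T}\|\ell(r)X(t;r)-\sigma W(t;r)\|_2=o(\sqrt r).
\end{align}
The limit in (i) now follows from the quadratic variation of $W$. Along a path in $C^{1/3}([0,T])$ with finite variation, the sum in (i) is $O(n^{-1/3})$. Such paths thus have probability zero. On the other hand, the quadratic variation of $X$ vanishes, and a continuous semimartingale with this property has finite variation. This proves (i).

(ii) The asymptotics of the variance is \eqref{3.loc} with $r=t$. The second expression is the fourth cumulant $\cum_4$ of $X^{(1)}(t)$. Let $Z_*=Z^{(1)}(t)$, and let
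\[
  \Lambda(F)=\E\big[(Z_*^3-3Z_*\E Z_*^2)F\big]
\]
be the joint cumulant of $(Z_*,Z_*,Z_*,F)$. We have $\cum_4(Z_*)=0$ and $\|Z_*\|_4\le C\sqrt t/\ell(t)$. The multilinearity of cumulants, H\"older's inequality, and Lemma \ref{lem.V} give
\begin{align}\label{3.cum}
  \limsup_{\eps\to0}\big|\cum_4(X^{(1)}(t))-4\Lambda(V_\eps^{(1)}(t))\big|
  \le Ct^2\ell(t)^{-8}.
\end{align}
It remains to evaluate $\Lambda$ on the first component of
\[
  V_\eps(t)=-\int_0^tH(t-s)\int_0^\infty\psi_\eps(Z(s;r),r)\dd r\dd s.
\]
The components of $Z(s;r)$ are independent, with a common variance $v(s,r)\le Cr\ell(r)^{-2}$. The second one is independent of $Z_*$. Setting $H=0$ on $(-\infty,0]$, the covariance of the first one with $Z_*$ is
\[
  \gamma(s,r)=\sigma^2\int_0^sH(t-u)\big(H(s-u)-H(s-r-u)\big)\dd u.
\]
Since $H$ is increasing,
\begin{align}\label{3.gam}
  0\le\gamma(s,r)\le\sigma^2H(t)^2\min\{r,s\}.
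\end{align}
Three Gaussian integrations by parts and \eqref{2.Dpsi} lead to
\[
  \Lambda\big(\psi_\eps^{(1)}(Z(s;r),r)\big)
  =\gamma^3\,\E\,\pa_1^3\psi_\eps^{(1)}(Z(s;r),r)
  =\gamma^3e^{-\lambda r}\int_{\R^2}(\xi^{(1)})^4e^{-v|\xi|^2/2}\Theta_\eps(\xi,r)\dd\xi.
\]
The last integral is bounded by $Cr^{-3}$ and converges to $\frac32(r+v/2)^{-3}$ as $\eps\to0$. By \eqref{3.gam} and dominated convergence,
\[
  \lim_{\eps\to0}\Lambda(V_\eps^{(1)}(t))=-\frac32\int_0^tH(t-s)\int_0^\infty
  \frac{e^{-\lambda r}\gamma(s,r)^3}{(r+v(s,r)/2)^3}\dd r\dd s.
\]
We substitute $(s,r)=(ts',tr')$ and let $t\to0$. By \eqref{2.G0}, $H(ta)/H(t)\to1$ for every $a\in(0,1]$. Hence, $\gamma/(\sigma^2tH(t)^2)\to\min\{r',s'\}$, while $v/r\to0$. Using the bound \eqref{3.gam} once more, we see that the last expression is asymptotic to
\[
  -\frac32\sigma^6t^2H(t)^7\int_0^1\int_0^\infty\min\{1,s'/r'\}^3\dd r'\dd s'
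  =-\frac98\sigma^6t^2H(t)^7.
\]
In view of \eqref{3.cum} and $H(t)\sim1/|\log t|$, the proof is complete.
\end{proof}


\section{Several walkers}\label{sec.many}

In the simulations of \cite{GeJu25}, two growth cones connect when their distance falls below a threshold. We show that the interacting system converges up to the first such contact, for an arbitrarily small threshold $d_0$. Let $\bar X_j$ be the process of Theorem \ref{thm.ex} driven by $W_j$.

\begin{theorem}[Convergence up to contact]\label{thm.many}
Let {\rm (A1)--(A3)} hold, let $f_j$ be bounded and Lipschitz continuous, and let $0<d_0<\min_{j\ne k}|x_j-x_k|$. Then there exist a random time $\tau\in(0,T]$ and a continuous process $X=(X_1,\ldots,X_m)$ on $[0,\tau]$, neither of which depends on $\eta$, such that the solution $X_\eps$ to \eqref{1.X}--\eqref{1.ic} satisfies
\[
  \sup_{t\le\tau}|X_\eps(t)-X(t)|\to0\quad\mbox{in probability as }\eps\to0.
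\]
Here $\tau$ is the first time at which $\min_{j\ne k}|X_j-X_k|=d_0$, or $\tau=T$ if there is no such time. Moreover, $X_j-\bar X_j$ is almost surely Lipschitz continuous on $[0,\tau]$.
\end{theorem}

We first add a random force to the single walker.

\begin{lemma}\label{lem.h}
Let $h_\eps$ be continuous processes that converge in probability in $L^1(0,T)$ to some $h$. Then $\mathcal S_\eps(\sigma W_j+\int_0^\cdot h_\eps\dd s)$ converges in probability in $C^0([0,T])$. The limit is determined by $h$ and does not depend on $\eta$.
\end{lemma}

\begin{proof}
If $h_\eps=h$ is deterministic and continuous, the law of $\sigma W_j+\int_0^\cdot h\,\dd s$ is equivalent to that of $\sigma W_j$ by the Cameron--Martin theorem. The claim then follows from Theorem \ref{thm.ex}. It extends at once to a random $h$ that takes finitely many continuous values. Such random variables are dense with respect to convergence in probability in $L^1(0,T)$. By \eqref{2.Lip} and \eqref{2.G1}, the map $h\mapsto\mathcal S_\eps(w+\int_0^\cdot h\,\dd s)$ is Lipschitz continuous from $L^1(0,T)$ to $C^0([0,T])$, uniformly in $\eps$ and $w$. The general case follows by approximation.
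\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.many}]
We can write $(\eta_\eps*\Phi(\cdot,r))(x)=(r+\eps)^{-1}\phi(x/\sqrt{r+\eps})$, where $\phi$ has the Fourier transform $\varphi(s|\xi|^2)e^{-(1-s)|\xi|^2}$ with $s=\eps/(r+\eps)\in[0,1]$. These functions form a bounded set in the Schwartz space. Consequently,
\[
  |\na^kK_\eps(x,r)|\le C(|x|+\sqrt r)^{-3-k}, \quad k=0,1.
\]
Let $\chi$ be a smooth cutoff function with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. For $a\in(0,1]$, we set $K_\eps^a(x,r)=\chi((|x|+\sqrt r)/a)K_\eps(x,r)$ and
\[
  F_{\eps,j}^a[Y](t)=f_j(Y_j(t),t)+\sum_{k\ne j}\int_0^\infty
  K_\eps^a(Y_j(t)-Y_k(t-r),r)\dd r,
\]
where $Y_k=x_k$ for negative times. This force is bounded by $C/a$, with $C$ independent of $a$. For fixed $a$, it is Lipschitz continuous in $Y|_{[0,t]}$, uniformly in $\eps$. By dominated convergence, $F_{\eps,j}^a[Y]\to F_{0,j}^a[Y]$ in $L^1(0,T)$ for every continuous $Y$.

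Consider the truncated system
\[
  Y_j=x_j+\mathcal S_\eps\Big(\sigma W_j+\int_0^\cdot F_{\eps,j}^a[Y]\dd s\Big),
  \quad j=1,\ldots,m.
\]
We start the Picard iteration from $x_j+\mathcal S_\eps(\sigma W_j)$. By \eqref{2.Lip}, the $n$th and $(n+1)$st iterates differ by at most $C(a)^{n+1}/n!$, uniformly in $\eps$ and in the noise. They therefore converge uniformly to a solution $X_\eps^a$. By Lemma \ref{lem.h} and induction, each iterate converges in probability as $\eps\to0$, with a limit that does not depend on $\eta$. The same is thus true for $X_\eps^a$, and we call its limit $X^a$. By \eqref{2.Lip}, $X_j^a-\bar X_j$ has a Lipschitz constant at most $C/a$.

It remains to remove the cutoff. Let $\tau^a\le T$ be the contact time of $X^a$, and let $\varpi$ be the largest of the moduli of continuity of $\bar X_1,\ldots,\bar X_m$. For $j\ne k$, $t\le\tau^a$, and $r\le4a^2$,
\[
  |X_j^a(t)-X_k^a(t-r)|\ge d_0-4Ca-\varpi(4a^2).
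\]
Let $\Omega_a$ be the event that the right-hand side is at least $2a$. These events increase to a set of full probability as $a\to0$. On $\Omega_a$, we have $|X_j^a(t)-X_k^a(t-r)|+\sqrt r\ge2a$ for all $r>0$ and $t\le\tau^a$. If in addition $\sup_{t\le T}|X_\eps^a-X^a|\le a/2$, the cutoff is inactive for $X_\eps^a$ on $[0,\tau^a]$. Then $X_\eps^a=X_\eps$ on this interval, by pathwise uniqueness for $\eps>0$. Hence,
\[
  \one_{\Omega_a}\sup_{t\le\tau^a}|X_\eps(t)-X^a(t)|\to0\quad\mbox{in probability}.
\]
For $a'<a$, it follows that almost surely on $\Omega_a$, the processes $X^a$ and $X^{a'}$ agree up to $\min\{\tau^a,\tau^{a'}\}$, and therefore $\tau^a=\tau^{a'}$. Along $a=1/n$, the pair $(X^a|_{[0,\tau^a]},\tau^a)$ is thus eventually constant. Its limit $(X,\tau)$ has all the stated properties.
\end{proof}


\section{Discussion of the friction coefficient}\label{sec.disc}

Assumption (A3) prescribes $\zeta_\eps$ up to a constant, although $\zeta_\eps$ diverges. This precision matters. Any unbounded excess of friction brings back the stalling found in \cite{GeJu25}, even if $\zeta_\eps/\log(1/\eps)\to1$.

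\begin{proposition}
Let $m=1$, $x_1=0$, $f_1=0$, and let {\rm (A1)--(A2)} hold. If $\zeta_\eps-\log(1/\eps)\to\infty$, then $\E\sup_{t\le T}|X_\eps(t)|^q\to0$ for all $q\in[2,\infty)$.
\end{proposition}

\begin{proof}
Fix $\mu>0$, and let $G_\eps^+$ be the measure associated with this value. For small $\eps$, the coefficient $\zeta_\eps$ exceeds the one in (A3). The series for $R_\eps$ in the proof of Lemma \ref{lem.R} is therefore still dominated by $G_\eps^+$. Lemma \ref{lem.CO} gives $\|X_\eps(t;r)\|_q\le C\sqrt r\,G_\eps^+([0,T])$, where $C$ does not depend on $\mu$. By \eqref{2.G4},
\[
  \lim_{\eps\to0}G_\eps^+([0,T])=\int_0^\infty\frac{(\mu_+T)^s}{\Gamma(1+s)}\dd s,
\]
and the right-hand side vanishes as $\mu\to0$. Kolmogorov's criterion finishes the proof.
\end{proof}

We have not treated the opposite regime $\zeta_\eps-\log(1/\eps)\to-\infty$, where the bounds of Lemma \ref{lem.G} are no longer uniform. Our results also leave open the uniqueness of solutions outside the class (S1), initial concentrations other than \eqref{1.ic}, and the concentration-dependent rates and weights allowed in \cite{GeJu25}.


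\end{document}
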